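\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\rest}{\mathsf{rest}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Linear Coupling Time Is Undecidable for\\ Assemble-To-Order Systems with Total Order Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bu\v{s}i\'c and Coupechoux gave a sufficient condition for the coupling time of an assemble-to-order system, with total order service and single server replenishments, to be linear in the total capacity. We show that no decidable condition is both necessary and sufficient, when linearity is required on a prescribed family of capacity vectors. We construct one system, with fixed item types, demands and integer rates, whose capacities are either $1$ or fixed multiples of $n$, $jn$ or $kn$. The parameter $j$ encodes the input of a counter machine. If the machine does not halt, then for every $k\geq j$ the mean coupling time is linear in the total capacity as $n\to\infty$, and exact samples can be drawn in linear expected time. If it halts, then for every large $k$ the mixing time, and hence the coupling time, is exponential in the total capacity.
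\end{abstract}

\section{Introduction}

Coupling from the past \cite{PW96} turns an event representation of a finite Markov chain into an exact sampler for its stationary distribution. Its cost is governed by the coupling time $\tau$, the number of events needed to merge the trajectories issued from all states. For a model with large buffers, the main question is how $\Eb[\tau]$ grows with the total capacity $|C|$.

\cite{BC14} studied this question for Assemble-To-Order (ATO) systems, in which customers ask for subsets of items held in finite stocks (see also \cite{SXL99}). We consider their single server case, where items of type $i$ are replenished at rate $\mu_i$ and demanded at total rate $\lambda_i$. Under partial order service (POS), a customer takes those of the requested items that are available. The growth of $\Eb[\tau]$ can then be read from the rates: it is linear if $\lambda_i\neq\mu_i$ for all $i$, while an item with $\lambda_i=\mu_i$ needs a time quadratic in its capacity \cite[Section 3.2]{BC14}. Under total order service (TOS), a demand is lost unless all its items are available. For this model, \cite[Section 4.3]{BC14} prove that
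\begin{equation}\label{eq:BC}
\Eb[\tau]=O(|C|)\qquad\text{if}\qquad \sum_i\lambda_i<\min_i\mu_i .
\end{equation}

One would like to replace \eqref{eq:BC} by an exact criterion that tells, from the rates and the family of capacities under consideration, whether the coupling time is linear. We show that no algorithmic criterion of this kind exists. We construct a single ATO-TOS system, with capacities
\begin{equation}\label{eq:family}
C=C^0+n\,(C^1+jC^2+kC^3)
\end{equation}
for four fixed vectors $C^0,\dots,C^3$. The integer $j$ encodes the input of a counter machine, and as $n\to\infty$:
\begin{itemize}
\item If the machine does not halt, the mean coupling time is linear in $|C|$ for every $k\geq j$. There is also an exact sampler with linear expected running time.
\item If the machine halts, the mixing time is exponential in $|C|$ for every large $k$. Coupling from the past on this chain then needs exponentially many events, whatever the event representation or the bounding chain.
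\end{itemize}
Table \ref{tab} compares this with the earlier bounds. The system has many item types, large demand sets and widely separated rates, and some of its items have capacity $1$. The sampler in the first case is built for the purpose; we claim no upper bound for the envelope algorithm used by \cite{BC14}.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Model & Is the coupling time linear? & Reference\\
\hline
POS & Decided by comparing $\lambda_i$ with $\mu_i$ & \cite{BC14}\\
TOS & Yes if $\sum_i\lambda_i<\min_i\mu_i$ & \cite{BC14}\\
TOS & Undecidable on the families \eqref{eq:family} & Corollary \ref{cor}\\
\hline
\end{tabular}
\caption{\label{tab} ATO systems with single server replenishments.}
\end{center}
\end{table}

The closest earlier work concerns stability. \cite{G02} used counter machines to show that stability is undecidable for constrained random walks, whose jumps may be chosen separately on each face of the orthant. \cite{GK09} proved undecidability for multiclass priority networks with deterministic arrivals and services and a given initial state. \cite{BK26} proved it for stationarity of signed Hawkes processes. Like us, they embed the computation in a fluid model and handle both Poisson noise and arbitrary initial states. Fast mixing is undecidable for translation invariant open quantum systems, where the number of sites grows \cite{DCST26}. In exact simulation, \cite{BGP12} observed that envelopes can be exponentially slower than the chain they bound. Our lower bound concerns the chain itself.

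An ATO system has no scheduling policy or routing in which a program could be written. A demand can only lower stocks, and a stock can only be observed by consuming it. The first step of our proof shows that such systems nevertheless approximate fluid networks whose inflows are arbitrary functions of which stocks are empty. The second step is needed because the coupling time involves all initial states, most of which encode no computation. We add a monitor that sends every trajectory to one fixed state, unless it keeps completing correct halting computations.

Section \ref{sec:model} gives the model and the main result, and Section \ref{sec:fluid} the fluid limits. In Section \ref{sec:tanks} we realize fluid networks as ATO systems, with the proof deferred to Appendix \ref{app}. Section \ref{sec:machine} builds the counter machine, Section \ref{sec:bounds} proves the two bounds, and Section \ref{sec:concl} concludes.

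\section{ATO-TOS with single server replenishments}\label{sec:model}

\subsection{Model description}

There are $I$ item types, with capacities $C_i\geq1$ and $|C|=\sum_iC_i$. We write $Y_i$ for the stock of type $i$ and $X_i=C_i-Y_i$ for the number of items in replenishment.

\subsubsection*{Event representation.}
We use the events of \cite{BC14}.
\begin{itemize}
\item A \emph{demand} for a set $A$ of types has rate $\lambda_A$. If $Y_i>0$ for all $i\in A$, it lowers each of these stocks by one. Otherwise it has no effect.
\item A \emph{service} of type $i$ has rate $\mu_i>0$. It raises $Y_i$ by one if $X_i>0$.
\end{itemize}
Let $\Lambda$ be the sum of all rates. The uniformized chain is driven by i.i.d.\ events, an event $\omega$ having probability $\rho(\omega)$ equal to its rate divided by $\Lambda$. Multiplying all rates by a constant does not change this chain.

A word of events is \emph{coalescing} if it maps all states to a single state. The coupling time $\tau$ is the least $t$ such that the last $t$ events before time $0$ form a coalescing word. It is almost surely finite, since enough services fill all stocks. The mixing time $\tmix$ is the least $t$ at which the law of the chain is within total variation distance $1/4$ of the stationary law, from every initial state. The coupling inequality gives $\tmix\leq\lceil4\Eb[\tau]\rceil$, for this and any other event representation.

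\subsection{Main result}

A two-counter machine is a finite program whose instructions increment a counter, decrement a nonzero counter, or branch according to whether a counter is zero. There is such a machine $\cU$ for which
\[
H=\{e\in\N:\ \cU\text{ halts when started with counters }(e,0)\}
\]
is undecidable \cite{M67}. The complement of $H$ is then not recursively enumerable.

\begin{theorem}\label{th:main}
There exist an ATO-TOS system with single server replenishments and integer rates, vectors $C^0,\dots,C^3\in\N^I$, a constant $\Gamma$ and a computable sequence of positive integers $(j_e)_{e\in\N}$, such that the following holds for the capacities \eqref{eq:family} with $j=j_e$.
\begin{itemize}
\item[(a)] If $e\notin H$, then for every integer $k\geq j$ we have $\Eb[\tau]\leq\Gamma|C|$ for all large $n$. Moreover there is an algorithm, depending on $j$ and $k$, that draws an exact stationary sample in $O(n)$ expected operations.
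\item[(b)] If $e\in H$, then for every large integer $k$ there is $c>0$ such that $\tmix\geq \exp(c|C|)$ for all large $n$.
\end{itemize}
\end{theorem}

Drawing an event and updating an integer count as one operation each. The theorem and the coupling inequality immediately give:

\begin{corollary}\label{cor}
For this system, the set of $j$ such that $\Eb[\tau]=O(n)$ for every $k\geq j$ is not recursively enumerable. The same is true with $\tmix$ in place of $\Eb[\tau]$, and with $n^{O(1)}$ in place of $O(n)$.
\end{corollary}

\section{Regular words and fluid limits}\label{sec:fluid}

We need a fluid approximation that holds for all initial states at once and whose validity can be checked quickly. We obtain it from a condition on the word of events alone.

\subsection{A test on words}

Let $\xi_t=(Y_t,X_t,Y'_t,X'_t)$ describe two trajectories driven by the same word $w=w_1w_2\cdots$. We view it as a point of the compact space $(\N\cup\{\infty\})^{4I}$, on which events act in the obvious way. A set or function is \emph{$l$-local} if it depends only on the coordinates truncated at $l$, and \emph{local} if it is $l$-local for some $l$. Local functions are continuous. Set
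\[
\Delta_l(w)=\sup\Big|\sum_{t=1}^{t'}\one\{\xi_{t-1}\in Z\}\big(\one\{w_t=\omega\}-\rho(\omega)\big)\Big|,
\]
where the supremum is over all capacities, pairs of initial states, $l$-local sets $Z$, events $\omega$ and $t'\leq|w|$. This quantity is nondecreasing in $l$ and subadditive under concatenation.

\begin{lemma}\label{lem:test}
For each $l\geq1$ there are $c>0$ and a test, running in time $O(|w|)$, with the following properties for large $|w|$. Every accepted word satisfies $\Delta_l(w)\leq|w|/l$, and an i.i.d.\ word is accepted with probability at least $1-\exp(-c|w|)$.
\end{lemma}

\begin{proof}
For a word of length $b$, the sums depend on the capacities and initial states only through $\xi_0$ truncated at $l+b$. So $\Delta_l$ is a maximum over a number of martingale sums that is polynomial in $b$, and Azuma's inequality gives $\Eb[\Delta_l]=O(\sqrt{b\log b})$. Fix $b$ with $\Eb[\Delta_l]\leq b/(3l)$. Cut $w$ into pieces of length $b$ and a shorter remainder, and read $\Delta_l$ for each complete piece from a finite table. Accept if the total is at most $|w|/(2l)$. Subadditivity gives the first property, and Hoeffding's inequality the second.
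\end{proof}

\subsection{Fluid limits}

From now on, the items $i$ of a set $V$ have capacity $c_in$, and the others have capacity $1$. Fix the positive integers $c_i$ and a horizon $T$. A \emph{run of size $n$} consists of a word of length $\lceil\Lambda Tn\rceil$ and two initial states. A sequence of runs whose sizes $n$ tend to infinity is \emph{regular} if $\Delta_l(w)=o(n)$ for every $l$. By Lemma \ref{lem:test}, regular sequences exist with any prescribed initial states.

\begin{lemma}\label{lem:transfer}
Suppose that every regular sequence contains a run with a given property. Then there is $l$ such that, for large $n$, the property holds for every run of size $n$ whose word passes the $l$-th test.
\end{lemma}

\begin{proof}
Otherwise, for each $l$ there is a counterexample of size at least $l$ with $\Delta_l(w)\leq|w|/l$. These counterexamples form a regular sequence.
\end{proof}

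We describe limits by occupation measures, as in \cite{HK94}. Every regular sequence has a subsequence along which $Y_i(\lfloor\Lambda nt\rfloor)/n$ converges uniformly on $[0,T]$ to a Lipschitz function $y_i(t)\in[0,c_i]$, for $i\in V$, and likewise for $Y'$. We may also assume that the measures $dt\,\delta_{\xi(\lfloor\Lambda nt\rfloor)}$ converge weakly to $dt\,\nu_t$, where each $\nu_t$ is a probability measure. We call $(y,\nu)$ a \emph{fluid limit}.

Let $\cL\phi(\xi)=\Lambda\sum_\omega\rho(\omega)\big(\phi(\xi\cdot\omega)-\phi(\xi)\big)$. If $\phi$ is local or $\phi=Y_i$, its increments are local. Regularity then gives
\[
\phi(\xi_{\lfloor\Lambda nt\rfloor})-\phi(\xi_0)=n\int_0^t\nu_s(\cL\phi)\,ds+o(n).
\]
Hence, for almost every $t$,
\begin{equation}\label{eq:balance}
\nu_t(\cL Y_i)=\dot y_i(t)\quad(i\in V),\qquad \nu_t(\cL\phi)=0\quad\text{for all local }\phi .
\end{equation}
Also, $\nu_t$-almost surely, $Y_i=\infty$ if $y_i(t)>0$, and $X_i=\infty$ if $y_i(t)<c_i$.

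\section{Networks of tanks}\label{sec:tanks}

\subsection{Model description}

\begin{definition}
A \emph{network} is a finite set $V$ of \emph{tanks}, partitioned into \emph{blocks}. Each block $B$ \emph{reads} a set $J_B\subset V$, and each tank $i\in B$ has an \emph{inflow} $a_i:\{0,1\}^{J_B}\to\N$.
\end{definition}

The intended behaviour is that tank $i$ receives fluid at rate $a_i(\sigma)$ and loses it at rate $1$, where the \emph{reading} $\sigma_v$ indicates whether tank $v$ is nonempty. We can only achieve this up to a small error in the speeds. Such an error would ruin a long computation, so numbers will be stored in tanks with a special structure.

A \emph{register} is a tank $u$ that comes with five tanks $P,Q,p,q,z$ of its own. The sets $\{p\}$, $\{q\}$ and $\{u,z\}$ are blocks, which read $\{P\}$, $\{Q\}$ and $\{p,q,u\}$ respectively. No other block reads $p$, $q$ or $u$. The inflows are
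\[
a_p=3(1-\sigma_P),\qquad a_q=3(1-\sigma_Q),\qquad a_u=\sigma_q+4(1-\sigma_p),\qquad a_z=3\sigma_u .
\]
Thus $P$ orders $u$ to fill, $Q$ orders it to drain, and the \emph{detector} $z$ reports whether it is empty. An item that is always in stock transmits no influence, so the intermediate tanks will isolate $u$ exactly from the rest of the system.

\subsection{Realization as an ATO system}

Let $a^*\geq1$ be an integer that bounds all inflows, and let $b_i$ be the number of blocks that read $i$. Take large integers $N$ and $K$, and set $m=2a^*N^3$.

Each tank $i$ is an item of capacity $c_in$, with $\mu_i=a^*+b_i$ and $\lambda_{\{i\}}=1$. Each block $B$ has its own \emph{auxiliary} items, all of capacity $1$:
\begin{itemize}
\item a \emph{probe} $g_v$ for each $v\in J_B$, with service rate $1$;
\item \emph{flags} $f_{v,r}$ for $v\in J_B$ and $1\leq r\leq m$, with service rate $N^{-2}$;
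\item \emph{drivers} $h_r$ for $1\leq r\leq m$, with service rate $N^{-3}$.
\end{itemize}
We identify $S\subset J_B$ with its indicator vector and set $\theta_i(S)=(a^*-a_i(S))/(2a^*)\in[0,\frac12]$. The block contributes the following demands.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Demand & Range & Rate\\
\hline
$\{g_v,v\}$ & $v\in J_B$ & $K^{m+2}$\\
$\{g_v\}\cup\{f_{v,r}:r\in R\}$ & $v\in J_B$, $R\subset\{1,\dots,m\}$ & $K^{1+|R|}$\\
$\{h_r\}\cup\{f_{v,r}:v\in S\}\cup U$ & $r\leq m$, $S\subset J_B$, $U\subset B$ &
$K^{1+|S|}\prod_{i\in U}\theta_i(S)\prod_{i\in B\setminus U}(1-\theta_i(S))$\\
\hline
\end{tabular}
\end{center}

For large $K$, a probe or driver is consumed almost as soon as it is served. A probe takes one unit of $v$ if it can, and otherwise clears all the flags of $v$. A driver inspects one flag of each tank in $J_B$, and lowers the tanks of $B$ accordingly. One stock-out clears $m$ flags at once, and this is the source of amplification.

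\subsection{Fluid dynamics}

Given a fluid limit and a time $t$, draw a state from $\nu_t$ and an independent uniform index $r\leq m$. The \emph{reading} of block $B$ is the random vector $\sigma=(Y_{f_{v,r}})_{v\in J_B}$. We write $\av{\cdot}_B$ for the corresponding expectation. For a function of $a_i$ we omit the subscript, which is then the block containing $i$.

\begin{proposition}\label{prop:tanks}
For every network and every $\eps>0$, one can choose $N$ and $K$, and replace the service rates of the registers by nearby rational numbers, so that the following holds. There are algebraic numbers $\kappa_+,\kappa_-$ with $|\kappa_+-4|\leq\eps$ and $|\kappa_--1|\leq\eps$ such that, for all $(c_i)$, every fluid limit satisfies at almost every time:
\begin{itemize}
\item[(F1)] If $y_i>0$, then $\dot y_i\leq\av{a_i}-1+\eps$, and $\av{\sigma_i}_B\geq1-\eps$ for each $B$ that reads $i$.
\item[(F2)] If $y_i<c_i$, then $\dot y_i\geq\av{a_i}-1-\eps$.
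\item[(F3)] If $y_i=0$, then $\av{\sigma_i}_B\leq\av{a_i}+\eps$ for each $B$ that reads $i$.
\item[(F4)] If $y_i=0$, then $\nu_t(Y_i=\infty)\leq\av{a_i}+\eps$. If $y_i=c_i$, then $\nu_t(X_i=\infty)\leq\av{(2-a_i)^+}+\eps$.
\item[(F5)] If $u$ is a register with $0<y_u<c_u$ and $y_z>0$, then
\[
\dot y_u=\begin{cases}0&\text{if }y_p,y_q>0,\\ \kappa_+&\text{if }y_p=0\text{ and }y_P,y_q>0,\\ -\kappa_-&\text{if }y_q=0\text{ and }y_Q,y_p>0.\end{cases}
\]
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app}. We will use the proposition through the following terminology. A condition on a reading \emph{holds} if it has probability $1-O(\eps)$, and \emph{fails} if its negation holds. Tank $i$ \emph{reads} $0$ or $1$ if the corresponding condition on $\sigma_i$ holds. It is \emph{starved} if $a_i=0$ holds, and \emph{fed} if $a_i\geq3$ holds. For small $\eps$, (F1)--(F3) give these rules:
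\begin{itemize}
\item A nonempty tank reads $1$.
\item A starved tank falls at speed $1+O(\eps)\in[0.9,1.1]$ until it is empty. While it remains starved, it then stays empty and reads $0$.
\item A fed tank rises at speed at least $1.9$ until it is full, and stays full while it is fed.
\item No tank falls faster than $1.1$, and tank $i$ never rises faster than $\max a_i$.
\end{itemize}
An empty tank that is not starved need not read $0$. Each of our deductions about the readings at a given time uses a bounded number of these rules, applied to the levels at that time. The constants in $O(\eps)$ therefore depend only on the network, and not on the time or the capacities.

\section{Simulation of a counter machine}\label{sec:machine}

\subsection{The program}

We use six registers $u_0,\dots,u_5$ and three further tanks $W,L_1,L_2$, called \emph{timers}. Set $\gamma=\kappa_+/\kappa_-\geq3.9$. For $i=1,2$, a value $n_i$ of the $i$-th counter is represented by $y_{u_i}/y_{u_0}\approx\gamma^{2n_i}$. Storing counters in exponents is a familiar device for hybrid automata \cite{HKPV98}.

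The \emph{program} is a finite directed graph, whose vertices we call \emph{modes}. Each mode gives each register one of the commands \emph{fill}, \emph{drain} and \emph{hold}. Each edge has a \emph{guard}, which is a timer or a detector, and is meant to be followed when its guard becomes empty. A register is \emph{loaded} if it has been filled and not drained since. Unless stated otherwise, a mode holds the loaded registers and drains the others.

The program begins with three consecutive modes:
\begin{itemize}
\item $\start$ drains all registers, and its outgoing edge has guard $W$;
\item $\load_1$ fills $u_0$ and $u_2$, with guard $L_1$;
\item $\load_2$ fills $u_1$, with guard $L_2$, and leads to the first instruction of $\cU$.
\end{itemize}
A \emph{transfer} $u\to U$ is a mode that drains $u$ and fills the registers in $U$, with the detector of $u$ as guard. To \emph{boost} $u_i$ is to perform $u_i\to\{u_3\}$ and then $u_3\to\{u_i\}$, which should multiply its level by $\gamma^2$. Each instruction of $\cU$ has its own modes, and begins by boosting $u_0$, $u_1$ and $u_2$.
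\begin{itemize}
\item To increment counter $i$, boost $u_i$ once more.
\item To decrement counter $i$, boost the other two of $u_0,u_1,u_2$ once more.
\item To test counter $i$, add $u_4$ to the targets of the first transfer in the boost of $u_i$, and $u_5$ to the targets of the second transfer in the boost of $u_0$. After the boosts comes a \emph{race} mode, which drains $u_4$ and $u_5$ and has two edges, guarded by their detectors. The edge of $u_4$ leads to a transfer $u_5\to\emptyset$ and then to the zero branch. The edge of $u_5$ leads to $u_4\to\emptyset$ and then to the nonzero branch.
\end{itemize}
When $\cU$ halts, the program returns to $\start$. Between instructions, the loaded registers are exactly $u_0,u_1,u_2$, so the commands depend only on the mode. An instruction passes through at most ten modes, and the graph has no cycle of length one or two.

\subsection{The network}

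The \emph{main block} contains one tank for each mode, the timers, the tanks $P,Q$ of all registers, a \emph{fuel} tank $F$ and a \emph{monitor} $M$. It reads the modes, the timers, the detectors, $F$ and $M$. The remaining blocks are those of the registers.

For a reading $\sigma$ of the main block, let $S$ be the set of modes $x$ with $\sigma_x=1$. A mode $x'$ has inflow $3$ if $\sigma_F=1$ and one of the following is true, and inflow $0$ otherwise:
\begin{itemize}
\item[(A)] $S=\{x'\}$, and $\sigma_G=1$ for the guard $G$ of every edge leaving $x'$;
\item[(B)] for some edge $x\to x'$ with guard $G$, we have $x\in S\subset\{x,x'\}$ and $\sigma_G=0$.
\end{itemize}
A mode $x$ is \emph{in charge} if $\sigma_F=1$ and $x\in S\subset\{x,x'\}$ for some edge $x\to x'$. At most one mode is in charge. Each register receives the command of that mode, or the command \emph{drain} if there is none. We set $a_P=3\cdot\one\{\text{fill}\}$ and $a_Q=3\cdot\one\{\text{drain}\}$.

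Let $\rest$ be the condition that $\sigma_F=\sigma_W=1$, $S=\{\start\}$, and $\sigma_z=0$ for all six detectors. The remaining inflows are
\[
a_M=3(1-\one\{\rest\}),\quad a_F=3(1-\sigma_M),\quad a_W=1000(1-\sigma_{\start}),\quad a_{L_i}=3(1-\sigma_{\load_i}).
\]
So the fuel is replenished only after $\rest$ has lasted long enough to empty the monitor.

Let $D\geq200$ be a large absolute integer constant. We take
\[
c_{L_1}=D,\qquad c_{L_2}=j,\qquad c_F=c_M=c_W=k,\qquad c_{u_0}=\dots=c_{u_5}=20k,
\]
and $c_i=1$ for all other tanks. Fix $\eps$ small enough for the estimates below; the choice does not depend on $j$ or $k$. Proposition \ref{prop:tanks} gives an ATO system with rational rates and capacities of the form \eqref{eq:family}. Up to a common factor in the rates, this is the system of Theorem \ref{th:main}. Set
\[
j_e=\lceil D\gamma^{2e}\rceil .
\]
This sequence is computable, because $\gamma$ is algebraic. From now on, $k\geq j=j_e$.

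\subsection{Correctness}

Fix a fluid limit. We say that mode $x$ is \emph{entered} at time $t_0$ if it is the only nonempty mode at that time.

\begin{lemma}\label{lem:step}
Suppose $x$ is entered at $t_0$, and let $x\to x'$ be an edge with guard $G$. Consider an interval $(t_0,t_1)$ on which $F$, $x$ and the guard of any other edge leaving $x$ are nonempty. On this interval:
\begin{itemize}
\item[(i)] The modes other than $x$ and $x'$ are starved and empty, and $x$ is in charge.
\item[(ii)] Until $G$ is first empty, $x'$ is starved and empty, and $x$ is fed. Whenever $G$ reads $0$, $x$ is starved and $x'$ is fed.
\item[(iii)] From time $t_0+2$ on, the commands of $x$ are obeyed. A filled register rises at speed $\kappa_+$ until it is full. A drained register is starved and falls at speed $\kappa_-$ until it is empty. A held register that is neither empty nor full is constant.
\end{itemize}
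\end{lemma}

\begin{proof}
Since $x\in S$ holds, another mode can only receive inflow through (B), along an edge leaving $x$. A nonempty guard on that edge excludes this. So the modes other than $x,x'$ are starved, stay empty and read $0$, which gives (i). The same argument applies to $x'$ until $G$ is empty, and (A) then holds for $x$. If $G$ reads $0$, then (B) holds for $x'$ and (A) fails for $x$. Condition (B) also fails for $x$, because there is no edge $x'\to x$. This gives (ii).

For (iii), consider the command \emph{fill}. Tank $P$ is fed, hence nonempty, so $p$ is starved and empties before $t_0+2$. Tank $Q$ is starved and empties before $t_0+2$, after which $q$ is fed and nonempty. Then $u$ is fed and nonempty, so is its detector, and (F5) applies. For \emph{drain}, the roles of $(P,p)$ and $(Q,q)$ are exchanged, and $u$ is starved. For \emph{hold}, both $P$ and $Q$ empty, and both $p$ and $q$ are fed. In each case the detector is fed while $u$ is nonempty, so (F5) applies again.
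\end{proof}

\begin{proposition}\label{prop:sim}
Suppose $\start$ is entered at a time when $L_1$ and $L_2$ are within $1$ of being full and all registers have level at most $2$. As long as $F$ is nonempty and no register is full, and up to the first return to $\start$, the modes are entered in the order given by the computation of $\cU$ on $(e,0)$.

Lemma \ref{lem:step} applies between consecutive entries, and each entry occurs within $2$ time units after the corresponding guard empties. Each visit to a mode other than $\start$ lasts at least $D/2$, and at most a time that depends only on $e$ and on the rank of the visit.
\end{proposition}

\begin{proof}
We use induction on the visits. The constants in $O(1)$ and $O(1/D)$ are absolute. By Lemma \ref{lem:step}(ii), once the guard of $x\to x'$ is empty and remains starved, $x$ empties within $2$ time units, and $x'$ is entered at that moment. In the first $2$ time units of a visit, a register moves by at most $10$.

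\emph{Loading.} A timer is starved while its mode is nonempty. Hence $\start$, $\load_1$ and $\load_2$ are left in turn. The registers have level at most $12$ when $\start$ is left. Timer $L_i$ is fed until the guard leading to $\load_i$ empties, so it is within $O(1)$ of being full when $\load_i$ is entered. The two loading modes therefore last $D(1+O(\eps))+O(1)$ and $j(1+O(\eps))+O(1)$. At their end, $u_0,u_1,u_2$ have the \emph{nominal values}
\[
\kappa_+D,\qquad\kappa_+D\gamma^{2e},\qquad\kappa_+D,
\]
up to a relative error $O(\eps)+O(1/D)$. The other registers are empty.

\emph{Transfers.} Suppose the source has level $s\geq D$ at entry. It empties after a time $s/\kappa_-+O(1)$. Its detector is nonempty until then, and is starved afterwards. So the visit lasts $s/\kappa_-+O(1)$. Each target ends at level $\gamma s+O(1)$, each held register moves by $O(1)$, and the drained registers end empty. We give each target $\gamma$ times the nominal value of the source.

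\emph{Accumulated error.} During instruction number $\ell\geq0$ of the computation, all nominal values are at least $\kappa_+D\gamma^{2\ell}$. Each of its modes thus adds $\gamma^{-2\ell}O(1/D)$ to the largest relative error of a stored value. The total error is at most $O(\eps)+O(1/D)\sum_\ell\gamma^{-2\ell}$, which is less than $1/10$ for large $D$ and small $\eps$.

\emph{Races.} Increments and decrements act correctly on the nominal ratios $\gamma^{2n_i}$. In a test of counter $i$, the nominal ratio of $u_4$ to $u_5$ is $\gamma^{2n_i-1}$. At the start of the race, both levels exceed $D$, and one exceeds the other by a factor at least $0.9\gamma/1.1>3$. The smaller is that of $u_4$ exactly when $n_i=0$. The smaller register and its detector empty, and the next mode is entered, while the larger register still has level at least $D$. The other guard therefore stays nonempty, and the correct edge is followed. Held registers move by $O(1)$, and the next transfer discards what is left of the larger register.

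The bounds on the durations follow from these estimates.
\end{proof}

\section{Bounds for the coupling time}\label{sec:bounds}

Let $y^\dagger$ be the fluid state in which $M$, the timers and all tanks $Q$ and $p$ are full, and the other tanks are empty.

\begin{lemma}\label{lem:dead}
Suppose $y_F(t_0)=0<y_M(t_0)$. Then $F$ stays empty and $M$ stays nonempty. From time $t_0+25k$ on, $y=y^\dagger$, the empty tanks are starved and the full tanks are fed.
\end{lemma}

\begin{proof}
While $M$ is nonempty, $F$ is starved, so it stays empty and reads $0$. Then $\rest$ fails and $M$ is fed, so $M$ never empties. All modes are starved and none is in charge. Within $2$ time units, the modes and the tanks $P,q$ are starved and empty, the timers and the tanks $Q,p$ are fed, and the registers are starved. The registers empty within a further time $20k/0.9$, and the detectors within $2$ more units.
\end{proof}

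\subsection{Linear upper bound}

\begin{proposition}\label{prop:die}
Suppose that $\cU$ does not halt on $(e,0)$ within $2k$ instructions. Then every fluid limit, whatever its initial state, satisfies $y_F=0<y_M$ at time $9k$.
\end{proposition}

\begin{proof}
Let $\mathcal Z=\{t\geq2k:y_M(t)=0\}$. We proceed in three steps.

\emph{Step 1: at any $t\in\mathcal Z$, the tanks $\start,L_1,L_2$ are full, and the other modes and all registers are empty.} Let $i\in\{\start,L_1,L_2\}$. Every reading that satisfies $\rest$ gives $a_i=3$, so $a_i+a_M\geq3$ for all readings. If $y_i+y_M<c_i$, neither tank is full, and (F2) gives $\dot y_i+\dot y_M\geq1-2\eps$. Since $c_i\leq k$, we have $y_i+y_M\geq c_i$ from time $2k$ on. So $i$ is full at $t$.

Suppose another mode or a register is nonempty at $t$. On an interval just before $t$, that mode, or the detector of that register, is nonempty. Then $\rest$ fails and $M$ is fed on this interval, which contradicts $y_M(t)=0$.

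\emph{Step 2: $\start$ is nonempty between any two times of $\mathcal Z$.} By Step 1, it is enough to consider $t<t'$ in $\mathcal Z$ with $y_M>0$ on $(t,t')$. On this interval $F$ is starved, and it is nonempty by Lemma \ref{lem:dead}. Hence $t'-t\leq2k$, and no register exceeds $10k$. Proposition \ref{prop:sim} therefore applies from $t$ to $t'$.

Suppose $\start$ empties at a time $t^*\in(t,t')$. Each instruction takes more than one time unit, so the computation does not end before $t'$. At every time in $(t^*,t')$, some mode other than $\start$ is then nonempty, so $\rest$ fails and $M$ is fed. This contradicts $y_M(t')=0$.

\emph{Step 3: conclusion.} By Step 2, $W$ is starved between any two times $t<t'$ of $\mathcal Z$. If $t'>t+2k$, then $W$ reads $0$ on $(t+2k,t')$, so $M$ is fed there, which is impossible. Thus $\mathcal Z$ has diameter at most $2k$, and $M$ is nonempty throughout $[2k,4k]$ or throughout $[7k,9k]$. At the end of that interval $F$ is empty, and Lemma \ref{lem:dead} applies.
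\end{proof}

It remains to pass from equal fluid limits to equal trajectories.

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Take $T=35k$, a regular sequence, and a fluid limit along a subsequence. By Proposition \ref{prop:die} and Lemma \ref{lem:dead}, the limits of both trajectories equal $y^\dagger$ on $[34k,35k]$.

Define the \emph{deviation} of an item as $Y_i$ if it is a tank that is empty in $y^\dagger$, and as $X_i$ otherwise. For almost every $t\in[34k,35k]$, (F4) shows that all deviations in both trajectories are finite with $\nu_t$-probability $1-O(\eps)>0$. Apply \eqref{eq:balance} to the indicator of a given finite vector of deviations. The resulting balance equation shows that this vector has positive mass whenever it can be reached by one event from a vector of positive mass. The zero vector can be reached from every finite vector, by singleton demands for the empty tanks and services for all other items. So it has positive mass.

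The set where all deviations vanish is local. It is therefore visited by every large run of the subsequence, and the two trajectories are equal from that visit on. By Lemma \ref{lem:transfer}, there is $l$ such that, for large $n$, every word of length $\lceil35\Lambda kn\rceil$ that passes the $l$-th test merges every pair of states. Such a word is coalescing.

Cut the past into words of this length. Each passes the test with probability at least $1/2$, independently of the others. Hence
\[
\Eb[\tau]\leq2\lceil35\Lambda kn\rceil\leq(70\Lambda+2)|C| .
\]
To sample, generate these words backwards from time $0$ until one passes the test. Then run a single trajectory, from any state, from the beginning of that word to time $0$. The result is the output of coupling from the past, so it has the stationary law \cite{PW96}. The expected cost is $O(n)$ by Lemma \ref{lem:test}. For the finitely many remaining $n$, use ordinary coupling from the past.
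\end{proof}

\subsection{Exponential lower bound}

Let $y^\circ$ be the fluid state in which $\start$, $F$, $L_1$, $L_2$ and all tanks $Q$ and $p$ are full, $y_W=1$, and the other tanks are empty.

\begin{proposition}\label{prop:live}
Let $e\in H$ and let $k$ be large. Every fluid limit with $\|y(0)-y^\circ\|_\infty\leq1/4$ satisfies $y_F>k/2$ on $[0,k/4]$, and $y(t)=y^\circ$ for some $t\in[1,k/4]$.
\end{proposition}

\begin{proof}
The bounds on the speeds show that, on $[0,k/4]$, we have $y_F>k/2$ and no register is full. On $[0,1/3]$, both $\start$ and $W$ are nonempty, so the other modes are starved and become empty. The hypotheses of Proposition \ref{prop:sim} hold at time $1/3$. Thus $\load_1$ is entered before time $3$, and the program returns to $\start$ at a time $s\in[100,s_e]$, where $s_e$ depends only on $e$. We take $k\geq10^4s_e$.

On $[3,s-2]$, the mode $\start$ is starved and empty, so $W$ rises at speed at least $998$. Hence
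\[
900s\leq y_W(s)\leq1000s+2 .
\]
After time $s$, $W$ is starved, and it reaches level $1$ at a time $t\in[800s,2000s]$. On $(s,t)$, Lemma \ref{lem:step} shows that $\start$ is in charge and fed, and that the other modes are starved and empty. In particular $L_1$ and $L_2$ are fed.

The registers have level at most $5s+11$ at time $s+2$, so they and their detectors are empty by time $10s$. From then on $\rest$ holds. The monitor has level at most $30s+1$ at that time, so it is empty by time $50s$. From then on $F$ is fed. It is within $56s$ of being full, so it is full by time $100s$. By then $\start$, $L_1$, $L_2$ and the tanks $P,Q,p,q$ have also reached their values in $y^\circ$. All these tanks keep their values until time $t$, so $y(t)=y^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
Let $\mathcal B^\circ$ be the set of states with $|Y_i/n-y_i^\circ|\leq1/4$ for all tanks $i$, and define $\mathcal B^\dagger$ in the same way from $y^\dagger$.

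Take $T=k/4$ and consider the following property of a run: if the first trajectory starts in $\mathcal B^\circ$, then it is in $\mathcal B^\circ$ again at some later step, and $Y_F>kn/3$ throughout the run. By Proposition \ref{prop:live}, every regular sequence contains such a run. By Lemmas \ref{lem:test} and \ref{lem:transfer}, there is $c'>0$ such that, for large $n$, the property has probability at least $1-\exp(-c'n)$ from each state of $\mathcal B^\circ$. The strong Markov property at the successive visits to $\mathcal B^\circ$ gives, for every step $t\geq1$,
\[
\Pb\big(Y_F(t)>kn/3\big)\geq1-t\exp(-c'n)\qquad\text{from }\mathcal B^\circ .
\]

In a fluid limit that starts within $1/4$ of $y^\dagger$, the fuel is starved and empties before the monitor does. By Lemma \ref{lem:dead}, $y_F\leq1/4$ at all times and $y(26k)=y^\dagger$. The same argument with $T=26k$ gives, after decreasing $c'$,
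\[
\Pb\big(Y_F(t)<kn/3\big)\geq1-t\exp(-c'n)\qquad\text{from }\mathcal B^\dagger .
\]
For $t\leq\exp(c'n)/5$, the two laws are at distance at least $3/5$. They cannot both be within $1/4$ of the stationary law. Since $|C|=O(n)$ for fixed $k$, this proves (b).
\end{proof}

\section{Further remarks and conclusions}\label{sec:concl}

Condition \eqref{eq:BC} may be weakened, but Corollary \ref{cor} limits how far. Any sufficient condition for linear coupling that an algorithm can verify misses infinitely many of the families \eqref{eq:family} on which coupling is linear. This happens within a single system, and it also happens if we only ask for polynomial mixing.

The proof shows in addition that the slowdown can appear very late. Proposition \ref{prop:die} only assumes that the machine runs for more than $2k$ instructions. For $e\in H$, the coupling time is therefore linear in $n$ for all $k\geq j_e$ below half the halting time. The value of $k$ beyond which it is exponential is not bounded by any computable function of $e$.

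Our construction chooses the proportions between the capacities. We do not know whether linearity remains undecidable when all capacities are equal, or when it is required uniformly over all capacity vectors. We also leave open whether linear coalescence of the envelope chain of \cite{BC14} is decidable.

\appendix

\section{Proof of Proposition \ref{prop:tanks} (Fluid dynamics of the tanks, Section \ref{sec:tanks})}\label{app}

Fix a fluid limit. At almost every time, \eqref{eq:balance} holds and $\dot y_i=0$ for every empty or full tank. Fix such a time and write $\nu=\nu_t$. Constants in $O(\cdot)$ depend only on the network, and those in $O_N(\cdot)$ may also depend on $N$. We prove the proposition with errors $O(1/N)$, and then take $N$ large.

\subsubsection*{Step 1: probes and drivers act instantly.}
We call the probes and drivers \emph{triggers}. Every demand contains at most one trigger. For a trigger $h$, consider the demands that contain $h$ and whose other items are in stock. Let $R_h\geq2^{-|V|}K$ be their total rate.

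Let $\phi$ be a linear combination of local functions and stocks, which does not depend on the triggers or on $K$. Let $D_h\phi$ be the mean increment of $\phi$ when one of these demands, chosen in proportion to its rate, is accepted. Both $R_h$ and $D_h\phi$ are local and do not depend on the triggers. We have
\[
\cL\phi=\cL_0\phi+\sum_hY_hR_hD_h\phi ,
\]
where $\cL_0$ accounts for the services of tanks and flags and for the singleton demands for tanks.

Applying \eqref{eq:balance} to $Y_h$ gives $\nu(Y_hR_h)\leq\mu_h$, so $\nu(Y_h)=O(1/K)$. Applying it to $Y_hY_{h'}$ for $h'\neq h$ gives $\nu(Y_hY_{h'}R_{h'})=O(1/K)$. So the transitions that occur while $Y_h=1$ and do not consume $h$ have total mean rate $O_N(1/K)$. Applying \eqref{eq:balance} to $Y_hD_h\phi$ now gives
\[
\nu(Y_hR_hD_h\phi)=\mu_h\,\nu(D_h\phi)+O_N(1/K).
\]
Up to probability $O_N(1/K)$, the demand chosen in $D_h$ has the largest available power of $K$. It then acts as follows.
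\begin{itemize}
\item Probe $g_v$ removes one unit of $v$ if $Y_v>0$. Otherwise it clears all the flags $f_{v,r}$ of its block.
\item Driver $h_r$ of block $B$ clears the flags $f_{v,r}$, $v\in S$, where $S=\{v:Y_{f_{v,r}}=1\}$. It removes one unit of each available $i\in B$ with probability $\theta_i(S)$, independently. Indeed the rates have product form, so excluding the unavailable tanks does not affect the others.
\end{itemize}
Let $\cL^*$ be $\cL_0$ plus the generator in which each trigger $h$ performs this action at rate $\mu_h$. We have shown that $\nu(\cL\phi)=\nu(\cL^*\phi)+O_N(1/K)$. The estimate is uniform over tank service rates $\mu_i\leq a^*+b_i+1$. We choose $K$ so that
\begin{equation}\label{eq:ideal}
|\nu(\cL\phi)-\nu(\cL^*\phi)|\leq N^{-3}
\end{equation}
for the finitely many functions $\phi$ used in Step 2.

\subsubsection*{Step 2: properties (F1)--(F4).}
For $i\in B$, let $\bar a_i=\frac1m\sum_ra_i\big((Y_{f_{v,r}})_{v\in J_B}\big)$, so that $\nu(\bar a_i)=\av{a_i}$. Under $\cL^*$, the stock $Y_i$ rises at rate $\mu_i$ when $X_i>0$. When $Y_i>0$, it falls at rate
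\[
1+b_i+(a^*-\bar a_i)=\mu_i+1-\bar a_i .
\]
Taking $\phi=Y_i$ in \eqref{eq:balance} and \eqref{eq:ideal} gives the bounds on $\dot y_i$ in (F1) and (F2).

Let $f$ be the stock of a flag of $i$, in any block that reads $i$. Then
\[
\cL^*f=N^{-2}(1-f)-f\one\{Y_i=0\}-N^{-3}f .
\]
If $y_i>0$, this gives $\nu(1-f)\leq2/N$, which completes (F1). In all cases it gives
\begin{equation}\label{eq:flag}
\nu(f\one\{Y_i=0\})\leq2N^{-2}.
\end{equation}

Set $\chi(x)=\min(x/N,1)$ and $\varphi(x)=\sum_{0\leq x'<x}(1-\chi(x'))$. The function $\varphi$ is local, and $0\leq\varphi\leq N$.

Suppose $y_i=0$, so that $X_i=\infty$ almost surely. Then $\cL^*(Y_i-\varphi(Y_i))=(\bar a_i-1)\chi(Y_i)+O(1/N)$. Since $\dot y_i=0$, we obtain
\begin{equation}\label{eq:high}
\nu(\chi(Y_i))=\nu(\bar a_i\chi(Y_i))+O(1/N).
\end{equation}
This proves the first half of (F4). Next, clearing $f$ can only lower $f\varphi(Y_i)$, and serving $f$ raises it by at most $N$, at rate $N^{-2}$. Therefore
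\[
\cL^*(f\varphi(Y_i))\leq f(\bar a_i-1)(1-\chi(Y_i))+(\mu_i+1)f\one\{Y_i=0\}+O(1/N).
\]
With \eqref{eq:flag}, this gives $\nu\big(f(1-\chi(Y_i))\big)\leq\nu\big(\bar a_i(1-\chi(Y_i))\big)+O(1/N)$. Adding \eqref{eq:high} yields $\nu(f)\leq\av{a_i}+O(1/N)$, which is (F3).

Suppose $y_i=c_i$, so that $Y_i=\infty$ almost surely. The function $-Y_i-\varphi(X_i)$ gives in the same way $\nu((\bar a_i-1)\chi(X_i))=O(1/N)$. Hence
\[
\nu(X_i=\infty)\leq\nu(\chi(X_i))\leq\nu\big((2-\bar a_i)^+\big)+O(1/N),
\]
and convexity gives the second half of (F4).

\subsubsection*{Step 3: a held register has speed zero.}
If all tanks are treated as inexhaustible, the auxiliary items of each block form an autonomous finite Markov chain. It is irreducible: probes can clear the flags, each trigger has a singleton demand, and services lead from the empty state to every state. Let $\bar\lambda_i$ be the stationary rate at which tank $i$ is consumed in this situation. This number is rational and does not depend on the service rates of the tanks.

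Consider a fluid limit that starts with all tanks half full. For small times, \eqref{eq:balance} shows that the auxiliary items of each block have their stationary law, so $\dot y_i=\mu_i-\bar\lambda_i$. By (F1) and (F2),
\begin{equation}\label{eq:free}
\mu_i-\bar\lambda_i=a_i(1,\dots,1)-1+O(1/N).
\end{equation}
For a register $u$, the right side is $O(1/N)$. We now replace $\mu_u$ by $\bar\lambda_u$. A service of a tank leaves the flags unchanged, and changes the other test functions of Step 2 by at most $1$. So (F1)--(F4) remain true with errors $O(1/N)$.

Suppose $0<y_u<c_u$ and $y_z,y_p,y_q>0$. The demands of block $\{u,z\}$ involve no other tanks, so by \eqref{eq:balance} its auxiliary items have their stationary law. Apart from its singleton demand, $u$ occurs only in demands of this block. Hence $\dot y_u=\mu_u-\bar\lambda_u=0$.

\subsubsection*{Step 4: the speeds $\kappa_+$ and $\kappa_-$.}
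Treat $P,q,u,z$ as inexhaustible and $p$ as having infinite capacity. Then $Y_p$ and the auxiliary items of the blocks $\{p\}$ and $\{u,z\}$ form an autonomous chain. It is an irreducible quasi-birth-and-death process with level $Y_p$ and rational rates, and it is the same for all registers. Its mean drift away from level $0$ is $\mu_p-\bar\lambda_p$, which is negative by \eqref{eq:free}.

By \cite{N81}, such a process is positive recurrent, and its stationary law $\pi$ satisfies $\pi_{\ell+1}=\pi_\ell R$ for levels $\ell\geq1$. Here $R$ is the minimal nonnegative solution of $A_0+RA_1+R^2A_2=0$, where $A_0,A_1,A_2$ are the blocks of the generator. This description is first order over the reals, with rational coefficients, so the entries of $R$ are algebraic by Tarski's quantifier elimination. The vectors $\pi_0,\pi_1$ are determined by a finite linear system, so they are algebraic too. Let $\kappa_+$ be $\mu_u$ minus the rate at which $u$ is consumed under $\pi$. It is an algebraic number.

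Suppose now that we are in the second case of (F5), and let $\tilde\nu$ be the marginal of $\nu$ on the coordinates of this process. By \eqref{eq:balance} for indicators of single states, the restriction of $\tilde\nu$ to $\{Y_p<\infty\}$ is a multiple of $\pi$. It thus contributes zero to $\nu(\cL Y_p)$, and zero to $\nu(\cL\phi)$ for each function $\phi$ of these auxiliary items. By \eqref{eq:balance} again, the restriction to $\{Y_p=\infty\}$ is a multiple of the stationary law of Step 3. Therefore
\[
0=\dot y_p=\nu(Y_p=\infty)\,(\mu_p-\bar\lambda_p).
\]
So $\nu(Y_p=\infty)=0$, which gives $\tilde\nu=\pi$ and $\dot y_u=\kappa_+$.

Finally, start a fluid limit with $p$ empty and all other tanks half full. For small times, $p$ is starved and stays empty, so we are in the case just treated. Properties (F1)--(F3) then give $\kappa_+=4+O(1/N)$. Exchanging $(P,p)$ with $(Q,q)$ proves the third case of (F5), with $\kappa_-=1+O(1/N)$. \qed

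\end{document}
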